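\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Rates for Stochastic Model-Based Minimization\\ of Paraconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the oracle complexity of finding a near-stationary point of a $p$-paraconvex function from stochastic one-sided models. For $\nu$-H\"older models, the best known bound on the mean-square stationarity measure is $\widetilde{\mathcal O}(T^{-(p+\nu-2)/p})$, and it requires $p+\nu>2$. We show that the same algorithm, under the same assumptions on the models, attains
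$\mathcal O\bigl(T^{-2\nu(p-1)/(2p-\nu(2-p))}\bigr)$ for all $p\in(1,2]$ and $\nu\in(0,1]$. This is strictly faster whenever $p<2$, and no randomized algorithm has a better dimension-free rate. We also find the optimal rate when the H\"older constant of the model has only a moment of order $q>1$. For Lipschitz objectives, we prove that exact subgradients do not improve on the finite-variance rate. The upper bound uses a Moreau envelope whose kernel is quadratic below a vanishing radius. The lower bounds use a chain built from a random walk on a binary tree.
\end{abstract}

\section{Introduction}

Many problems of statistical learning take the form
\begin{equation}\label{eq:SO}
 \min_{x\in\R^n}F(x):=f(x)+\varphi(x),\tag{SO}
\end{equation}
where the regularizer $\varphi$ is known and the loss $f$ is seen only through samples. A stochastic model-based method turns a sample $\xi_t$ into an approximation $f_{x_t}(\cdot,\xi_t)$ of $f$ around the current point and sets
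\begin{equation}\label{eq:MB}
 x_{t+1}=\operatorname*{argmin}_y\Bigl\{f_{x_t}(y,\xi_t)+\varphi(y)+\frac{\beta_t}{2}\|y-x_t\|^2\Bigr\}.\tag{MB}
\end{equation}
The proximal subgradient, prox-linear and proximal point methods are all of this type. For weakly convex problems, Davis and Drusvyatskiy \cite{DD} proved that \eqref{eq:MB} drives the squared gradient of the Moreau envelope to zero at the rate $T^{-1/2}$.

The recent paper \cite{S} carries this theory over to the \emph{paraconvex} functions of Rolewicz \cite{Rol}, for which the defect of convexity is of order $\|x-y\|^p$ with $p\in(1,2]$. It also allows models that are only $\nu$-H\"older. Its main theorem bounds $\E\,d(0,\partial M(x))^2$, where $M$ is a generalized Moreau envelope. Up to a logarithm, the resulting rate is $T^{-(p-1)/p}$ for Lipschitz models and $T^{-(p+\nu-2)/p}$ for H\"older models. No convergence follows when $p+\nu\le2$, and no lower bound is given. We remove the restriction and find the optimal exponents.

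\medskip\noindent\textbf{Contributions and organization of the paper.}
Suppose that the models have one-sided error $\frac\tau p\|x-y\|^p$, that their $\nu$-H\"older constant has $L^q$ norm at most $L$, and that the initial gap is at most $\Delta$. We show that the number of samples needed for accuracy $\epsilon$ is of order
\begin{equation}\label{eq:T}
 \cT(\epsilon;L,\nu,q):=\frac{\Delta}{\epsilon\delta_\epsilon}
 \Bigl(\frac{L\delta_\epsilon^{\nu-1}}{\epsilon}\Bigr)^{\max\{\frac2\nu,\frac q{q-1}\}},
 \qquad \delta_\epsilon:=\Bigl(\frac\epsilon\tau\Bigr)^{\frac1{p-1}}.
\end{equation}
The table lists the corresponding exponents $\vartheta$ in the mean-square rate $T^{-\vartheta}$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\toprule
Oracle & \cite{S} & This paper (optimal)\\
\midrule
Lipschitz models of \cite{S} & $\frac{p-1}{p}$ & $\frac{2(p-1)}{3p-2}$\\
H\"older models of \cite{S} & $\frac{p+\nu-2}{p}$, only if $p+\nu>2$ & $\frac{2\nu(p-1)}{2p-\nu(2-p)}$\\
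Subgradients, moment $q\in(1,2]$ & $\frac{p-1}{p}$, only if $q\ge p$ & $\frac{2(p-1)}{p+(p-1)q/(q-1)}$\\
\bottomrule
\end{tabular}
\end{center}
For example, when $p=3/2$ the exponent rises from $1/3$ to $2/5$ at $\nu=1$ and from $1/6$ to $2/7$ at $\nu=3/4$. At $\nu=1/2$, where \cite{S} gives no guarantee, it equals $2/11$.

Section~\ref{sec:prelim} sets up the stationarity measure. Section~\ref{sec:upper} proves the upper bound (Theorem~\ref{thm:upper}). Under the assumptions of \cite{S}, it applies to the unmodified iteration \eqref{eq:MB} and to the same stationarity measure; only the step sizes change. For heavier tails we add a test that discards extreme samples. Section~\ref{sec:lower} proves the matching lower bound for all randomized algorithms and all $p,\nu,q$ (Theorem~\ref{thm:lower}). Section~\ref{sec:exact} shows that the first line of the table remains optimal for a noiseless oracle (Theorem~\ref{thm:exact}).

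\medskip\noindent\textbf{Related works.}
The closest work is \cite{S}. We take from it the oracle model, the stationarity measure and Lemma~\ref{lem:basic}, and our descent argument follows the pattern of \cite{DD,S}. Deterministic paraconvex minimization under an error bound is studied in \cite{RGMA}. Majorizing a power by a quadratic plus a constant is the device behind universal gradient methods \cite{Nes}. Powers of the distance, and smoothed versions of them, serve as potentials for heavy-tailed SGD in \cite{FHL,LLWW}.

For $\nu=1$, bounds of the order \eqref{eq:T} are known in related settings. The online-to-nonconvex conversion \cite{CMO} and its heavy-tailed version \cite{Liu} find a $(\delta_\epsilon,\epsilon)$-Goldstein stationary point of an unconstrained Lipschitz function with this many stochastic gradients. For $p=2$, a clipped subgradient method attains it \cite{TPKO}. These results use linear models and other algorithms, and do not cover $\nu<1$.

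Lower bounds for $p=2$ and $\nu=1$ rest on the zero-chain method of Carmon et al.\ \cite{CDHS}. Arjevani et al.\ \cite{ACD} slow the chain down by Bernoulli noise, and Zhang et al.\ \cite{Zhang} adapt this to heavy tails. We use that noise, as well as the soft projection of \cite{CDHS} and the standard comparison with a run in which future directions are hidden. The noiseless weakly convex case was settled by Li and Pan \cite{LP}; see also \cite{LW}, and \cite{Kor} for Goldstein stationarity. Section~\ref{sec:exact} borrows from \cite{LP} the idea of gating max-affine blocks of Nemirovski--Yudin type \cite{NY} by an additive term. For exact gradients in fixed dimension, \cite{d7} treats H\"older smooth functions and \cite{fixed} uses hierarchical hard instances. The new ingredients below are the tree chain, whose paraconvexity modulus does not depend on its length, and the truncated coordinate models that force the exponent $2/\nu$.

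\section{Preliminaries}\label{sec:prelim}

The norm is Euclidean. We write $\widehat\partial F$ and $\partial F$ for the Fr\'echet and limiting subdifferentials, $t_\pm=\max\{\pm t,0\}$, and $q'=q/(q-1)$. The objective $F$ is always proper, l.s.c.\ and bounded below.

\subsection{Paraconvex functions}

Fix $p\in(1,2]$, $\tau>0$ and $\eta\ge0$. We use paraconvexity in its subgradient form:
\begin{equation}\label{eq:para}
 F(y)\ge F(z)+\ip{v}{y-z}-\frac\tau p\|y-z\|^p-\frac\eta2\|y-z\|^2
 \quad\text{for all } y,z \text{ and } v\in\widehat\partial F(z).
\end{equation}
Up to a factor of at most two in $\tau$, this is equivalent to the definition by chords; see \cite[Section 2.1]{S}.

\subsection{Generalized Moreau--Yosida regularization and stationarity measure}

Fix $\lambda\ge2\tau$ and $\omega\ge2\eta$, and put
\[
 h(t)=\frac\lambda p t^p+\frac\omega2t^2,\qquad
 M(x)=\min_y\{F(y)+h(\|x-y\|)\}.
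\]
The model-based results of \cite{S} concern the choice $\lambda=\omega>2(2\tau+\eta)$. The functions $h'$ and $u\mapsto h(\sqrt u)$ are increasing and concave, and for $t\ge0$ and $c\ge1$,
\begin{equation}\label{eq:h}
 \tfrac12th'(t)\le h(t)\le th'(t),\qquad h(ct)\le c^2h(t),\qquad
 \tfrac\tau pt^p+\tfrac\eta2t^2\le\tfrac12h(t).
\end{equation}

Let $P(x)$ be the set of minimizers defining $M(x)$. It is nonempty and compact. We use the following result of Ngai and Penot \cite{NP}, also stated in \cite[Section 2.2]{S}: $M$ is locally Lipschitz, and for each $x$ there is $z\in P(x)$ with
\begin{equation}\label{eq:NP}
 d(0,\partial F(z))\le d(0,\partial M(x))=h'(\|x-z\|).
\end{equation}
Our upper bounds hold for the larger quantity
\[
 \cS(x):=\max_{z\in P(x)}h'(\|x-z\|)\ \ge\ d(0,\partial M(x)).
\]
The next lemma allows us to bound $\cS$ by means of a different envelope.

\begin{lemma}\label{lem:transfer}
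Suppose that \eqref{eq:para} holds. If $\|x-z\|\le r$ and some $v\in\widehat\partial F(z)$ has $\|v\|\le h'(r)$, then $\cS(x)\le10h'(r)$.
\end{lemma}

\begin{proof}
Let $z_0\in P(x)$ and $s=\|x-z_0\|$. By the minimality of $z_0$, \eqref{eq:para} and \eqref{eq:h},
\[
 h(s)\le h(r)+F(z)-F(z_0)\le h(r)+h'(r)(r+s)+\tfrac12h(r+s).
\]
Suppose that $h'(r)<h'(s)/10$. Concavity of $h'$ gives $r<s/10$. By \eqref{eq:h}, the right side is then at most $(0.02+0.22+0.605)h(s)<h(s)$, a contradiction.
\end{proof}

\section{Stochastic model-based paraconvex optimization}\label{sec:upper}

Let $\cX=\operatorname{dom}\varphi$, and suppose that $f$ is finite on $\cX$.

\begin{assumption}[stochastic one-sided model]\label{ass}
There are $\nu_j\in(0,1]$, $q_j>1$ and $L_j\ge0$ for $j=1,2$, and a measurable real function $f_x(y,\xi)$ defined for $x,y\in\cX$, with the following properties.
\begin{itemize}
\item[(i)] Independent copies of $\xi$ are available.
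\item[(ii)] $\E f_x(x,\xi)=f(x)$ and $\E f_x(y,\xi)\le f(y)+\frac\tau p\|x-y\|^p$ for all $x,y\in\cX$.
\item[(iii)] For each $x\in\cX$, the function $f_x(\cdot,\xi)+\varphi$ is almost surely $\eta$-weakly convex.
\item[(iv)] For each $x\in\cX$ there are random variables $\cL_j\ge0$ with $\E\cL_j^{q_j}\le L_j^{q_j}$ such that, almost surely,
\[
 f_x(x,\xi)-f_x(y,\xi)\le\cL_1\|x-y\|^{\nu_1}+\cL_2\|x-y\|^{\nu_2}\qquad\text{for all }y\in\cX.
\]
\end{itemize}
\end{assumption}

The assumption of \cite[Section 5]{S} is covered by $(\nu_1,q_1)=(1,2)$ and $(\nu_2,q_2)=(\nu,1+\nu)$. We suppose that some $L_j$ is positive and ignore any index with $L_j=0$. Put
\[
 \kappa_j=\max\{2/\nu_j,\ q_j'\}.
\]

\begin{lemma}[cf.\ \cite{S}]\label{lem:basic}
Under Assumption~\ref{ass}, inequality \eqref{eq:para} holds, and
\[
 |f(x)-f(y)|\le\sum_jL_j\|x-y\|^{\nu_j}+\frac\tau p\|x-y\|^p\qquad\text{for all }x,y\in\cX.
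\]
\end{lemma}

\begin{proof}
For the second claim, take expectations in (iv), use (ii), and exchange $x$ and $y$. For the first, let $y,z\in\cX$ and $z_t=z+t(y-z)$ with $t\in(0,1)$. The set $\cX$ is convex by (iii). Applying (iii) and then (ii) to the model at $z_t$ gives
\[
 F(z_t)\le tF(y)+(1-t)F(z)+\frac\tau p\bigl(t(1-t)^p+(1-t)t^p\bigr)\|y-z\|^p+\frac\eta2t(1-t)\|y-z\|^2.
\]
Subtract $F(z)$, divide by $t$, and let $t\downarrow0$.
\end{proof}

\begin{algorithm}[stochastic model-based method with optional screening]\label{alg}
Choose $x_0\in\cX$ and numbers $\beta_t>\eta$. For $t=0,\dots,T$, draw $\xi_t$ and compute $x_{t+1}$ by \eqref{eq:MB}. Return $x_{t^*}$, where $t^*\in\{0,\dots,T\}$ is drawn independently with probabilities proportional to $\gamma_t:=(\beta_t-\eta)^{-1}$.

The \emph{screened} version also uses radii $\delta_t>0$. It performs \eqref{eq:MB} if
\begin{equation}\label{eq:screen}
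 \sup_{y\in\cX}\Bigl\{f_{x_t}(x_t,\xi_t)-f_{x_t}(y,\xi_t)-\frac{\beta_t}8\|y-x_t\|^2\Bigr\}\le32\beta_t\delta_t^2,
\end{equation}
and otherwise sets $x_{t+1}=x_t$.
\end{algorithm}

As usual, we assume that the minimum in \eqref{eq:MB} is attained, as it is when the function in (iii) is l.s.c., and that the iterates are measurable. The analysis covers each of the following regimes.
\begin{itemize}
\item[(a)] There is no screening, and $q_j\ge2/(2-\nu_j)$ for all $j$.
\item[(b)] There is no screening, $\omega=\eta=0$, and $q_j\ge p/(2-\nu_j)$ for all $j$.
\item[(c)] Screening is used, and the $q_j>1$ are arbitrary.
\end{itemize}
Since $(1+\nu)(2-\nu)\ge2$, the whole setting of \cite[Section 5]{S} falls under (a).

\subsection{Convergence analysis}

For $p<2$, the kernel $h$ has infinite curvature at the origin, so a short step of length $s$ can increase $M$ by order $s^p$. We remove this effect by rounding off the kernel. For $\delta>0$ let
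\[
 h_\delta(t)=\begin{cases}
 h(\delta)+\dfrac{h'(\delta)}{2\delta}(t^2-\delta^2),&t\le\delta,\\[1mm]
 h(t),&t\ge\delta,\end{cases}
 \qquad M_\delta(x)=\min_y\{F(y)+h_\delta(\|x-y\|)\}.
\]
The function $\psi(u)=h_\delta(\sqrt u)$ arises from the concave function $h(\sqrt u)$ by using its tangent at $\delta^2$ on $[0,\delta^2]$. Hence $\psi$ is nonnegative, increasing, concave and $C^1$, and $h_\delta$ is nondecreasing in $\delta$. With $\alpha=\delta h'(\delta)$,
\begin{equation}\label{eq:hdelta}
 h\le h_\delta\le h+\alpha,\qquad h_\delta(t)\le\frac\alpha2+\frac{\alpha t^2}{2\delta^2}.
\end{equation}
The radius is tied to the step size by the condition
\begin{equation}\label{eq:step}
 \beta\ge\frac{h'(\delta)}{\delta}N(\delta),\qquad
 N(\delta):=\max\Bigl\{3,\ \max_j\Bigl(\frac{64L_j\delta^{\nu_j-1}}{h'(\delta)}\Bigr)^{\kappa_j}\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{ass}, condition \eqref{eq:step} and one of (a)--(c) hold. If $x^+$ results from one iteration at $x\in\cX$ with parameters $\beta,\delta$, then
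\[
 \E M_\delta(x^+)\le M_\delta(x)+\frac{7h'(\delta)^2-10^{-3}\cS(x)^2}{\beta-\eta}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: normalization.}
Replace $q_j$ by $\min\{q_j,2/(2-\nu_j)\}$. This preserves the moment bounds, the regime and $\kappa_j$, and now $\kappa_j=q_j'$. Put $N=\beta\delta^2/\alpha\ge N(\delta)$. Since $\beta\ge3\omega\ge6\eta$, we have $\beta-\eta\ge5\beta/6$. Define
\[
 \chi_j=\frac{(\cL_j+L_j)\delta^{\nu_j}}{\beta\delta^2},\qquad
 Q=\sum_j\chi_j^{q_j},\qquad Y=\sum_j\chi_j^{2/(2-\nu_j)},\qquad
 \mathcal B=\{\max_j\chi_j>1\}.
\]
Condition \eqref{eq:step} gives $L_j\delta^{\nu_j}/(\beta\delta^2)\le N^{-1/q_j}/64$. Therefore
\begin{equation}\label{eq:Q}
 \E Q\le\frac1{16N}.
\end{equation}
For $a,u\ge0$ and $\nu\in(0,1]$ one has $au^\nu\le u^2/16+16a^{2/(2-\nu)}$, as is seen by comparing $u^{2-\nu}$ with $16a$. Thus, for all $s\ge0$,
\begin{equation}\label{eq:young}
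 \Sigma(s):=\sum_j(\cL_j+L_j)s^{\nu_j}\le\frac\beta8s^2+16\beta\delta^2Y,
 \qquad \sum_jL_js^{\nu_j}\le\frac\beta8s^2+32\beta\delta^2.
\end{equation}
Outside $\mathcal B$ we have $Y\le Q\le2$, so the test \eqref{eq:screen} is passed. On $\mathcal B$ we have $Q\ge1$ and $\chi_j\le Q$ for each $j$.

\textbf{Step 2: distance to a proximal point.}
Let $z$ attain the minimum in $M_\delta(x)$, and set
\[
 d=\|x-z\|,\qquad r=\max\{d,\delta\},\qquad w=2\psi'(d^2)=\frac{h'(r)}r\le\frac\alpha{\delta^2}.
\]
Optimality gives $w(x-z)\in\widehat\partial F(z)$. By Lemma~\ref{lem:transfer},
\begin{equation}\label{eq:Sr}
 \cS(x)\le10h'(r).
\end{equation}
Consider the model error $Z(y)=f_x(y,\xi)-f_x(x,\xi)+f(x)-f(y)$. Assumption~\ref{ass} and Lemma~\ref{lem:basic} give
\[
 \E Z(y)\le\tfrac\tau p\|y-x\|^p,\qquad -Z(y)\le\Sigma(\|y-x\|)+\tfrac12h(\|y-x\|).
\]
Hence $X:=Z(z)+\frac\eta2d^2-h(d)$ satisfies
\begin{equation}\label{eq:X}
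 \E X\le-\tfrac12h(d),\qquad X_-\le\Sigma(d)+\tfrac32h(d).
\end{equation}

Suppose that the step \eqref{eq:MB} is taken, and let $s=\|x^+-x\|$. The subproblem is $(\beta-\eta)$-strongly convex, so
\[
 \frac{\beta-\eta}2\|x^+-z\|^2\le Z(z)-Z(x^+)+F(z)-F(x^+)+\frac\beta2(d^2-s^2).
\]
The choice of $z$ gives $F(z)-F(x^+)\le h_\delta(s)-h(d)$. Consequently,
\begin{equation}\label{eq:dist}
 \|x^+-z\|^2\le d^2+\frac{2(X+\mathcal E)}{\beta-\eta},\qquad
 \mathcal E:=-Z(x^+)+h_\delta(s)-\frac\beta2s^2.
\end{equation}
By \eqref{eq:hdelta} and $N\ge3$, we have $\frac12h(s)+h_\delta(s)\le\alpha+\beta s^2/4$. With \eqref{eq:young}, this yields
\begin{equation}\label{eq:E}
 \mathcal E\le\alpha+16\beta\delta^2Y,
 \qquad\text{and}\qquad
 \mathcal E\le\alpha+64\beta\delta^2\ \text{ if \eqref{eq:screen} holds}.
\end{equation}

\textbf{Step 3: a pathwise bound.}
We claim that, whether or not the step is taken,
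\begin{equation}\label{eq:path}
 M_\delta(x^+)-M_\delta(x)\le\frac w{\beta-\eta}\bigl(X+X_-\mathbf 1_{\mathcal B}+\alpha\bigr)+77\alpha Q.
\end{equation}
A discarded sample lies in $\mathcal B$. The left side is then zero and the right side is nonnegative, since $X+X_-=X_+$.

If the step is taken, concavity and \eqref{eq:dist} give
\[
 M_\delta(x^+)-M_\delta(x)\le\psi(\|x^+-z\|^2)-\psi(d^2)\le\frac{w}{\beta-\eta}(X+\mathcal E).
\]
Since $w\beta\delta^2/(\beta-\eta)\le6\alpha/5$, the claim follows whenever $\mathcal E\le\alpha+64\beta\delta^2Q$. By \eqref{eq:E}, this is so outside $\mathcal B$, in regime (a), where $Y=Q$, and on $\mathcal B$ in regime (c).

It remains to treat $\mathcal B$ in regime (b). There $\alpha=\lambda\delta^p$, $Y\ge1$, and
\[
 Y^{p/2}\le\sum_j\chi_j^{p/(2-\nu_j)}\le\sum_j\max\{1,\chi_j^{q_j}\}\le2Q.
\]
Using \eqref{eq:dist}, \eqref{eq:E} and the subadditivity of $\psi$, we obtain
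\[
 \psi(\|x^+-z\|^2)\le\psi\Bigl(d^2+\frac2\beta(X_++\alpha)\Bigr)+\psi(32\delta^2Y)
 \le\psi(d^2)+\frac w\beta(X_++\alpha)+64\alpha Q.
\]
This proves \eqref{eq:path}.

\textbf{Step 4: expectations.}
On $\mathcal B$ we have $\Sigma(d)\le\Sigma(r)\le2\beta\delta rQ$. By \eqref{eq:X}, \eqref{eq:Q} and \eqref{eq:h},
\[
 \E[X_-\mathbf 1_{\mathcal B}]\le\frac{rh'(\delta)}8+\frac{h(r)}{32}\le\frac9{32}h(r),
 \qquad \E X\le-\frac{h(r)}2+\frac\alpha2.
\]
The expectation of \eqref{eq:path} is therefore at most
\[
 \frac w{\beta-\eta}\Bigl(-\frac{h(r)}5+\frac{3\alpha}2\Bigr)+\frac{77\alpha}{16N}.
\]
Finally, $w\alpha\le h'(\delta)^2$, $\alpha/N=h'(\delta)^2/\beta$, and $wh(r)\ge h'(r)^2/2\ge\cS(x)^2/200$ by \eqref{eq:Sr}.
\end{proof}

The convergence theorem follows by summation.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} and one of (a)--(c) hold, and let $\Delta\ge M(x_0)-\inf F$. Suppose that $\delta_0\ge\delta_1\ge\dots>0$ and that every pair $(\beta_t,\delta_t)$ satisfies \eqref{eq:step}. Then the output of Algorithm~\ref{alg} satisfies
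\[
 \E\,d(0,\partial M(x_{t^*}))^2\le\E\,\cS(x_{t^*})^2
 \le1000\,\frac{\Delta+\delta_0h'(\delta_0)+7\sum_{t=0}^T\gamma_th'(\delta_t)^2}{\sum_{t=0}^T\gamma_t}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:descent} conditionally on $x_t$, use $M_{\delta_{t+1}}\le M_{\delta_t}$, and sum over $t$. Every $M_\delta$ is at least $\inf F$, and $M_{\delta_0}(x_0)\le M(x_0)+\delta_0h'(\delta_0)$ by \eqref{eq:hdelta}.
\end{proof}

\begin{corollary}[sample complexity]\label{cor:complexity}
In the setting of Theorem~\ref{thm:upper}, let $h'(\delta)=\epsilon/100$, and take $\delta_t\equiv\delta$ and $\beta_t\equiv N(\delta)h'(\delta)/\delta$. Then $\E\,\cS(x_{t^*})^2\le\epsilon^2$ as soon as
\[
 T+1\ge N(\delta)\Bigl(1+\frac{\Delta}{\delta h'(\delta)}\Bigr).
\]
For $\omega=\eta=0$, $\lambda=2\tau$, $\Delta>0$ and small $\epsilon$, the right side is at most $C\sum_j\cT(\epsilon;L_j,\nu_j,q_j)$, where $C$ depends only on $p$ and the $\kappa_j$.
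\end{corollary}

\begin{proof}
Since $\gamma_t\ge1/\beta_t$, the bound of Theorem~\ref{thm:upper} is at most $8000h'(\delta)^2\le\epsilon^2$. In the special case, $\delta=200^{-1/(p-1)}\delta_\epsilon$.
\end{proof}

\begin{corollary}[convergence rate]\label{cor:rate}
Let Assumption~\ref{ass} and one of (a)--(c) hold, and put
\[
 A=p+\max_j(p-\nu_j)\kappa_j,\qquad \vartheta=\frac{2(p-1)}A.
\]
For a sufficiently large constant $b$, the choice $\beta_t=b(t+1)^{1-\vartheta}$, $\delta_t=(t+1)^{-1/A}$ gives $\E\,\cS(x_{t^*})^2=\mathcal O(T^{-\vartheta}\ln T)$. Using the values $\beta_T,\delta_T$ at every iteration gives $\mathcal O(T^{-\vartheta})$.
\end{corollary}

\begin{proof}
For $\delta\le1$ we have $\lambda\delta^{p-1}\le h'(\delta)\le(\lambda+\omega)\delta^{p-1}$. The lower bound on $\beta$ in \eqref{eq:step} is thus $\mathcal O(\delta^{2p-2-A})$, which is $\mathcal O((t+1)^{1-\vartheta})$ at $\delta=\delta_t$. With either choice, $\sum_t\gamma_t$ is of order $T^\vartheta$. The sum $\sum_t\gamma_th'(\delta_t)^2$ is $\mathcal O(\ln T)$ with the first choice and $\mathcal O(1)$ with the second.
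\end{proof}

\begin{remark}
In the setting of \cite[Section 5]{S} we have $\kappa_1=2$ and $\kappa_2=2/\nu$, and the radii $\delta_t$ occur only in the analysis. For every $p<2$,
\[
 \vartheta=\frac{2\nu(p-1)}{2p-\nu(2-p)}>\frac{\nu(p-1)}p
 =\frac{p+\nu-2}p+\frac{(2-p)(1-\nu)}p.
\]
Lipschitz models correspond to $\nu=1$. At $p=2$ the exponent is $\nu/2$, as in \cite{S}.
\end{remark}

\subsection{Some algorithmic examples}

\textbf{Stochastic proximal subgradient.}
Let $\varphi$ be convex, and let $f$ satisfy \eqref{eq:para} with $\eta=0$. An unbiased stochastic subgradient $g$ defines the model $f(x)+\ip{g(x,\xi)}{y-x}$. If $\E\|g\|^q\le L^q$ with $q\in(1,2]$, we obtain the last line of the table, and screening is not needed for $q\ge p$. The case $q=p$ recovers the rate of \cite[Sections 3 and 4]{S}. If instead $\|\E g\|\le G$ and $\E\|g-\E g\|^q\le\sigma^q$, take $\cL_1=G$ and $\cL_2=\|g-\E g\|$. The complexity is then of order $\frac{\Delta}{\epsilon\delta_\epsilon}\bigl((G/\epsilon)^2+(\sigma/\epsilon)^{q'}\bigr)$.

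\medskip\noindent\textbf{Truncated models.}
Let $\varphi$ be convex and $f=\E f(\cdot,\xi)$, where the losses are nonnegative and satisfy \eqref{eq:para} with $\eta=0$. Asi and Duchi \cite{AD} use the model $\max\{f(x,\xi)+\ip{g}{y-x},0\}$ with $g\in\widehat\partial f(x,\xi)$. For every $\nu\in(0,1]$ it satisfies the inequality in (iv) with the single constant $f(x,\xi)^{1-\nu}\|g\|^\nu$. A uniformly bounded moment of any order $q>1$ for this product is enough for our results. If $p+\nu\le2$, regime (b) applies automatically.

\section{Lower bounds for stochastic model-based optimization}\label{sec:lower}

From now on $\varphi=0$ and $\eta=0$. A \emph{randomized algorithm with $T$ queries} chooses each of $x_0,\dots,x_T$ as a measurable function of a random seed and of the earlier replies, and outputs $x_T$. The reply to $x_t$, for $t<T$, is the entire function $f_{x_t}(\cdot,\xi_t)$ with a fresh sample $\xi_t$.

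Call $x$ \emph{$\epsilon$-near-stationary} if some $z$ satisfies $\|z-x\|\le\delta_\epsilon$ and $d(0,\partial f(z))\le\epsilon$. By \eqref{eq:NP}, this follows from $d(0,\partial M(x))\le\epsilon$ for every admissible kernel. By Markov's inequality, a lower bound for this notion is also one for the mean-square criterion of Section~\ref{sec:upper}. Below, $C$ denotes constants that depend only on $p$.

\subsection{A paraconvex chain}

The usual chains are sums of $K$ terms on separate coordinates. Such a sum can have a linearization error of order $K$ at distance $\sqrt K$, which is too large when $p<2$. We instead place the links on a tree, with longer links near the root.

Let $K=2^D-1$. The \emph{nodes} are $1,\dots,K$, and the \emph{level} $\ell(k)$ is the largest $\ell$ such that $2^\ell$ divides $k$. The root is $2^{D-1}$. A node $k$ of level $\ell\ge1$ has left child $k-2^{\ell-1}$ and right child $k+2^{\ell-1}$. A node $k$ of level $0$ has two \emph{leaves} as children, labelled $k$ on the left and $k+1$ on the right. We need two facts about this search tree.
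\begin{itemize}
\item The path to leaf $k\le K$ turns left at node $k$ and then visits the nodes $k-2^i$, $i<\ell(k)$.
\item The path to leaf $k\ge2$ turns right at node $k-1$.
\end{itemize}

The variable $x=(x^0,\dots,x^{D-1})\in(\R^d)^D$ has one block for each level, and we write $x^{[k]}=x^{\ell(k)}$. Given any unit vectors $u_1,\dots,u_K\in\R^d$, put
\[
 \varrho(y)=\sqrt{1+\|y\|^2},\qquad
 a_k(x)=\ip{u_k}{x^{[k]}}-\tfrac12\varrho(x^{[k]}),\qquad a_{K+1}=0.
\]
Each $a_k$ is concave and $\frac32$-Lipschitz. Fix smooth nondecreasing functions $\Psi$ and $\zeta$ with
\begin{gather*}
 \Psi=0\text{ on }(-\infty,1],\qquad\Psi=1\text{ on }[2,\infty),\\
 \zeta=0\text{ on }(-\infty,\tfrac12],\qquad\zeta'=1\text{ on }[1,2],\qquad\zeta=2\text{ on }[3,\infty).
\end{gather*}
Set
\[
 \mu=10^{-4},\qquad H=\frac{p+1}{2p},\qquad R_\ell=2^{H\ell},\qquad
 B_\ell=8+\sum_{0\le i<\ell}(B_i+4R_i).
\]
Then $1/p<H<1$. Since $B_{\ell+1}=2B_\ell+4R_\ell$, we have $B_\ell\le C2^\ell$.

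Consider the walk that starts at the root and turns right at node $k$ with probability $\sigma_k=\Psi(a_k/R_{\ell(k)})$. Let $r_k(x)$ be the probability that it visits node $k$, and $w_k(x)$ the probability that it ends at leaf $k$. Define
\begin{gather*}
 V_\ell=\sum_{\ell(k)=\ell}r_k\Bigl(B_\ell\sigma_k+R_\ell\,\zeta(a_k/R_\ell)+R_\ell\,\zeta(a_{k+2^\ell}/R_\ell)\Bigr),\\
 \Gamma(x)=\sum_{\ell=0}^{D-1}\bigl(\mu\varrho(x^\ell)-V_\ell(x)\bigr).
\end{gather*}

We say that the construction is \emph{cut at $k$} if every $a_j$ with $j\ge k$ is replaced by $0$. The definitions give the following chain property.
\begin{itemize}
\item[(Z)] After a cut at $k$, the functions $\Gamma$ and $w_j$ depend only on $u_1,\dots,u_{k-1}$, and $w_j\equiv0$ for $j>k$. If $a_j(x)<\frac12$ for all $j\ge k$, the cut does not change these functions near $x$.
\end{itemize}

Write $\dd_e^i$ for the $i$-th derivative along a unit vector $e$.

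\begin{lemma}\label{lem:reg}
We have $\Gamma(0)-\inf\Gamma\le CK$, $\|\nabla\Gamma\|\le CK^{1-H}$, and
\[
 \Gamma(y)\ge\Gamma(x)+\ip{\nabla\Gamma(x)}{y-x}-C\|y-x\|^p\qquad\text{for all }x,y.
\]
Moreover, $\sum_k|\dd_e^iw_k|\le C$ for $i=0,1,2$.
\end{lemma}

\begin{proof}
Let $R\ge1$. Where a derivative of $\Psi(a_k/R)$ or $\zeta(a_k/R)$ is nonzero, $a_k\ge R/2$. There $\varrho(x^{[k]})\ge2a_k\ge R$, so $|\dd_e^2a_k|\le1/(2R)$. The $i$-th derivatives of both compositions are therefore at most $CR^{-i}$ for $i\le2$.

Let $s_\ell^{(i)}=\sum_{\ell(k)=\ell}|\dd_e^ir_k|$, counting the leaves as level $-1$. We have $s_\ell^{(0)}=1$, and the derivatives vanish at the root. The children of $k$ have probabilities $r_k\sigma_k$ and $r_k(1-\sigma_k)$, so
\[
 s^{(1)}_{\ell-1}\le s^{(1)}_\ell+CR_\ell^{-1},\qquad
 s^{(2)}_{\ell-1}\le s^{(2)}_\ell+Cs_\ell^{(1)}R_\ell^{-1}+CR_\ell^{-2}.
\]
Summing geometric series gives $s_\ell^{(i)}\le CR_\ell^{-i}$. This proves the last claim, and shows that
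\[
 |\dd_e^iV_\ell|\le C2^\ell R_\ell^{-i}\qquad(i=0,1,2).
\]
The function $\mu\sum_\ell\varrho(x^\ell)$ is convex, is minimized at $0$, and has gradient norm at most $\sqrt D\le CK^{1-H}$. The first two claims follow by summing over $\ell$. Finally, with $t=\|x-y\|$,
\[
 \|\nabla V_\ell(x)-\nabla V_\ell(y)\|\le C2^\ell R_\ell^{-1}\min\{1,t/R_\ell\}\le C2^\ell R_\ell^{-p}t^{p-1}.
\]
These constants are summable because $Hp>1$. Integration along the segment gives the remaining claim.
\end{proof}

The next lemma locates a block in which descent is possible until the last link is found.

\begin{lemma}\label{lem:block}
Let $z_1,\dots,z_K\in[-4,4]$ be constants, and suppose that $a_K(x)<1$. There is a node $k$ with the following properties. First, $w_j(x)=0$ for every other node $j$ of the same level. Second, if $y=x^{[k]}$ and $v$ is the partial gradient of $\Gamma-\sum_{j\le K}z_jw_j$ at $x$ in block $\ell(k)$, then either
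\begin{itemize}
\item[(A)] $\ip v{u_k}\le-\frac13$, or
\item[(B)] $w_k(x)=1$, $a_k(x)<1$, and $\ip v{4u_k-y}\le\mu(\sqrt{17}-\varrho(y))$.
\end{itemize}
\end{lemma}

\begin{proof}
Regard $V=\sum_\ell V_\ell+\sum_jz_jw_j$ as a function of independent variables $a_1,\dots,a_K$. It is the expected reward of the walk, if the walk earns the two $\zeta$-terms at each visited node, $B_\ell$ for a right turn at level $\ell$, and $z_j$ at leaf $j$, with $z_{K+1}=0$. The reward earned strictly below a node of level $\ell$ lies in an interval of length $8+\sum_{i<\ell}(B_i+4R_i)=B_\ell$. Hence $\partial V/\partial\sigma_j$ is $r_j$ times a nonnegative number. It follows that
\begin{equation}\label{eq:c}
 c_j:=\frac{\partial V}{\partial a_j}\ge r_j\zeta'(a_j/R_{\ell(j)})+\sum_{i<\ell(j)}r_{j-2^i}\,\zeta'(a_j/R_i)\ge0.
\end{equation}
Also $c_j=0$ if $r_j=0$, because the nodes $j-2^i$ descend from $j$.

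If some node $k$ has $r_k=1$ and $a_k\in[R_{\ell(k)},2R_{\ell(k)}]$, then $c_k\ge1$. Otherwise every turn of the walk is deterministic, and it ends at some leaf $k$. We have $k\le K$, since $\sigma_K=0$. The walk turns left at node $k$, so $a_k<R_{\ell(k)}$. If $a_k\ge1$, then $a_k\in[R_i,2R_i]$ for some $0\le i<\ell(k)$, and \eqref{eq:c} again gives $c_k\ge1$.

We have found a node with $r_k=1$ such that either $c_k\ge1$, or $w_k=1$ and $a_k<1$. Every other node $j$ of its level has $r_j=0$, and hence $w_j=c_j=0$. Thus
\[
 v=\mu\nabla\varrho(y)-c_k\bigl(u_k-\tfrac12\nabla\varrho(y)\bigr).
\]
If $c_k\ge1$, then $\ip v{u_k}\le\mu-\frac12$, which gives (A). In the other case, note that $v$ is the gradient at $y$ of the convex function $\mu\varrho-c_ka_k$ of this block, with $c_k$ held fixed. The value of $a_k$ at $4u_k$ is $4-\sqrt{17}/2>1>a_k(x)$. The gradient inequality gives (B).
\end{proof}

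The hard objective is
\[
 \Phi=\Gamma+U,\qquad U(x)=-\sum_{k=1}^Kw_k(x)\ip{u_k}{\nabla\varrho(x^{[k]})}.
\]

\begin{lemma}\label{lem:grad}
If $a_K(x)<1$, then $\|\nabla\Phi(x)\|\ge\mu/30$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:block} with the numbers $z_j=\ip{u_j}{\nabla\varrho(x^{[j]})}$. The partial gradient of $\Phi$ in block $\ell(k)$ is $g=v-w_k\nabla^2\varrho(y)u_k$. In case (A), $\ip g{u_k}\le-\frac13$ because $\varrho$ is convex.

In case (B), write $\varrho=\varrho(y)$, $t=\ip{u_k}y/\varrho$, and $s=\sqrt{1-t^2}\ge1/\varrho$. From $\nabla^2\varrho(y)=\varrho^{-1}I-\varrho^{-3}yy^\top$ we get
\[
 J:=\ip{\nabla^2\varrho(y)u_k}{4u_k-y}=\frac{4s^2-t/\varrho}{\varrho}.
\]
If $t\le0$, then $J\ge4\varrho^{-3}$. If $t>0$, then $a_k<1$ gives $t<\frac12+s$. Since $s^2+t^2=1$, this forces $s\ge0.4$, so $4s^2-t/\varrho\ge4s^2-s\ge\frac15$. In both cases $J\ge\varrho^{-3}/5$. In particular, $J\ge0$, and $J\ge16\mu$ if $\varrho\le5$. Treating $\varrho\le5$ and $\varrho\ge5$ separately, we obtain
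\begin{equation}\label{eq:J}
 \mu(\varrho-\sqrt{17})+J\ge\mu\varrho/6.
\end{equation}
Hence $-\ip g{4u_k-y}\ge\mu\varrho/6$, while $\|4u_k-y\|\le5\varrho$.
\end{proof}

\subsection{The stochastic models}

Let $m$ be a multiple of $16$, let $d$ be a multiple of $m$, and let $\theta\in(0,1]$. Split the coordinates of $\R^d$ into $m$ equal groups, with coordinate projections $\Pi_1,\dots,\Pi_m$. From now on $u_k\in\{\pm d^{-1/2}\}^d$. A sample is a pair $\xi=(b,I)$ of independent variables, where $b$ is Bernoulli with mean $\theta$ and $I$ is uniform on $\{1,\dots,m\}$.

Let $U_I$ be obtained from $U$ by replacing $u_k$ with $m\Pi_Iu_k$ in the inner product, leaving $w_k$ unchanged. Let $G=CK^{1-H}$ be the gradient bound of Lemma~\ref{lem:reg}. The model is
\begin{align*}
 \Phi_x(y,\xi)={}&\Gamma(x)+\max\{\ip{\nabla\Gamma(x)}{y-x},-G^{p'}\}\\
 &+\frac b\theta\Bigl(U_I(x)+\max\{\ip{\nabla U_I(x)}{y-x},-1\}\Bigr).
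\end{align*}
The vector $\nabla U_I$ can have norm of order $\sqrt m$, but its second moment in each fixed direction is bounded. Truncation therefore costs only a bounded amount of accuracy, and it lowers the H\"older constant to order $m^{\nu/2}$.

\begin{lemma}\label{lem:model}
There is $C_0=C_0(p)\ge1$ such that $\Phi(0)-\inf\Phi\le C_0K$ and, for all $\nu\in(0,1]$ and $q>1$, these models satisfy Assumption~\ref{ass} with $\tau=C_0$, $\eta=L_2=0$, $(\nu_1,q_1)=(\nu,q)$ and
\[
 L_1=C_0\bigl(K^{(p-\nu)/(2p)}+m^{\nu/2}\theta^{-1/q'}\bigr).
\]
The variable $\cL_1$ can be taken to be the same for all $x$.
\end{lemma}

\begin{proof}
The gap bound follows from $|U|\le1$ and Lemma~\ref{lem:reg}. The models are convex, and $\E\Phi_x(x,\xi)=\Phi(x)$ because $\E U_I=U$.

The first three derivatives of $\varrho$ are bounded. By Lemma~\ref{lem:reg},
\[
 \sum_k\bigl\|\dd_e^i\bigl(w_k\nabla\varrho(x^{[k]})\bigr)\bigr\|\le C\qquad(i=1,2).
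\]
Thus $U$ has bounded gradient and Hessian, and its linearization error at distance $t$ is at most $C\min\{t,t^2\}\le Ct^p$. Next, $\|m\Pi_Iu_k\|=\sqrt m$, and for $v\in\R^d$,
\[
 \E\ip{m\Pi_Iu_k}v^2=m\sum_i\ip{\Pi_iu_k}{\Pi_iv}^2\le\|v\|^2.
\]
The triangle inequality, used pointwise and in $L^2$, gives
\begin{equation}\label{eq:weak}
 \|\nabla U_I(x)\|\le C\sqrt m,\qquad\E\ip{\nabla U_I(x)}{y-x}^2\le C\|y-x\|^2.
\end{equation}
For $t\in\R$ and $c>0$,
\[
 -|t|^\nu c^{1-\nu}\le\max\{t,-c\}\le t+|t|^pc^{1-p}.
\]
The right inequality, \eqref{eq:weak} and Jensen's inequality yield
\[
 \E\Phi_x(y,\xi)\le\Phi(x)+\ip{\nabla\Phi(x)}{y-x}+C\|y-x\|^p\le\Phi(y)+C\|y-x\|^p.
\]
The left inequality yields (iv) with $\cL_1=G^{(p-\nu)/(p-1)}+Cb\,m^{\nu/2}/\theta$. It remains to note that $1-H=(p-1)/(2p)$ and that $b/\theta$ has $L^q$ norm $\theta^{-1/q'}$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $T\le Km/(64\theta)$ and $d\ge32\ln(4K(T+1))$. Draw $u_1,\dots,u_K$ independently and uniformly. Then every randomized algorithm with $T$ queries has $a_K(x_T)<0$ with probability at least $\frac12$.
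\end{lemma}

\begin{proof}
Put $k_t=1+\lfloor\frac{16}m\sum_{i<t}b_i\rfloor$. By Markov's inequality, $k_T\le K$ with probability at least $\frac34$.

Condition on the seed and on all the samples. Consider an auxiliary run $\tilde x_0,\dots,\tilde x_T$ in which query $t$ is answered with the construction cut at $k_t$. By (Z), that reply involves only $u_1,\dots,u_{k_t-1}$ and, if $b_t=1$, the group $\Pi_{I_t}u_{k_t}$. By induction, $\tilde x_t$ is a function of $u_1,\dots,u_{k_t-1}$ and of fewer than $m/16$ groups of $u_{k_t}$. The indices of these groups are fixed by the conditioning.

For $k_t\le j\le K$ we can therefore write $u_j=u'+u''$, where $\|u'\|\le\frac14$ and the signs in $u''$ are independent of $y=\tilde x_t^{[j]}$. By Hoeffding's inequality, $\ip{u''}y>\|y\|/4$ has probability at most $e^{-d/32}$. Outside this event $a_j(\tilde x_t)<0$.

A union bound shows that, with probability at least $\frac34$, we have $a_j(\tilde x_t)<0$ for all $t\le T$ and $k_t\le j\le K$. On that event, (Z) and induction on $t$ show that the auxiliary run equals the true run. Intersecting with $\{k_T\le K\}$ finishes the proof.
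\end{proof}

We can now match Corollary~\ref{cor:complexity}.

\begin{theorem}\label{thm:lower}
For all $p\in(1,2]$, $\nu\in(0,1]$ and $q>1$ there is $c>0$ with the following property. Fix $\tau,L,\Delta>0$. For every sufficiently small $\epsilon$ there is a dimension $n$ such that each randomized algorithm with at most
\[
 c\,\cT(\epsilon;L,\nu,q)
\]
queries fails, with probability at least $\frac12$, to output an $\epsilon$-near-stationary point of some $f:\R^n\to\R$. This instance has $f(0)-\inf f\le\Delta$ and satisfies Assumption~\ref{ass} with $\varphi=0$, $\eta=L_2=0$ and $(L_1,\nu_1,q_1)=(L,\nu,q)$.
\end{theorem}

\begin{proof}
Set
\[
 \bar\epsilon=\frac{100\epsilon}\mu,\qquad
 \bar\delta=\Bigl(\frac{C_0\bar\epsilon}\tau\Bigr)^{\frac1{p-1}}\ge2\delta_\epsilon,\qquad
 \Lambda=\frac{L\bar\delta^{\nu-1}}{\bar\epsilon},\qquad
 f(x)=\bar\epsilon\bar\delta\,\Phi(x/\bar\delta),
\]
and rescale the models in the same way. Their accuracy constant is then $C_0\bar\epsilon\bar\delta^{1-p}=\tau$. Take the largest $K=2^D-1$ with $C_0K\bar\epsilon\bar\delta\le\Delta$. By Lemma~\ref{lem:model}, the moment condition holds if
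\[
 C_0\bigl(K^{(p-\nu)/(2p)}+m^{\nu/2}\theta^{-1/q'}\bigr)\le\Lambda.
\]
As $\epsilon\to0$, $K$ is of order $\bar\delta^{-p}$ and $\Lambda$ is of order $\bar\delta^{-(p-\nu)}$. The first term is thus $\mathcal O(\sqrt\Lambda)$. For small $\epsilon$ it suffices that $m^{\nu/2}\theta^{-1/q'}\le\Lambda/(2C_0)$.

If $2/\nu>q'$, take $\theta=1$ and the largest admissible $m$. Otherwise take $m=16$ and the smallest admissible $\theta$. In both cases
\[
 T:=\lfloor Km/(64\theta)\rfloor\ge c\,\cT(\epsilon;L,\nu,q)
\]
with $c=c(p,\nu,q)>0$. Let $d$ be the smallest multiple of $m$ allowed in Lemma~\ref{lem:hide}, and let $n=Dd$.

An algorithm with fewer than $T$ queries can be padded to $T$ queries. By Lemma~\ref{lem:hide} and averaging, some fixed $u_1,\dots,u_K$ give $a_K(x_T/\bar\delta)<0$ with probability at least $\frac12$. In that case every $z$ with $\|z-x_T\|\le\delta_\epsilon$ has $a_K(z/\bar\delta)<\frac34$. Lemma~\ref{lem:grad} gives $\|\nabla f(z)\|\ge\bar\epsilon\mu/30>\epsilon$.
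\end{proof}

\begin{remark}
(i) An instance with one H\"older term also belongs to the class with two terms. With $q=1+\nu$, or with $(\nu,q)=(1,2)$, the instances above satisfy the assumption of \cite[Section 5]{S}. The exponent $\vartheta$ of Corollary~\ref{cor:rate} is therefore optimal in that setting as well.

(ii) For $\nu=1$, both truncations can be dropped without affecting the proofs. The theorem then applies to stochastic gradients with $\E\|g\|^q\le L^q$. In particular, the exponent $1-1/p$ of \cite[Sections 3 and 4]{S} is optimal when only a $p$-th moment is assumed.
\end{remark}

\section{Lower bound for exact subgradients}\label{sec:exact}

In this section the reply to a query $x$ is the pair $(f(x),\partial f(x))$. We keep $\Gamma$ and replace the noise by a maximum of many pieces at level $0$, whose nodes are the odd integers.

Let $m$ be a multiple of $16$, and let $d=Kmn_0$. Split the coordinates of $\R^d$ into $Km$ groups of size $n_0$, indexed by pairs $(k,i)$ with $k\le K$ and $i\le m$. Let $v_{k,i}$ have entries $\pm\sqrt{m/n_0}$ on its own group and $0$ elsewhere, and put $u_k=\frac1m\sum_iv_{k,i}$. Then
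\[
 \|u_k\|=1,\qquad\|v_{k,i}\|=\sqrt m,\qquad\ip{v_{j,i}}{u_k}=\mathbf 1_{\{j=k\}}.
\]
With $\varsigma=\mu/200$, define
\begin{gather*}
 \phi_{k,i}(x)=4w_k(x)-\ip{v_{k,i}}{x^0}-\frac{\varsigma i}m\varrho(x^0),\qquad
 W=\max\Bigl\{0,\ \max_{k\text{ odd},\ i\le m}\phi_{k,i}\Bigr\},\\
 \widetilde\Phi(x)=\Gamma(x)-\sum_{k\le K,\ k\text{ even}}w_k(x)\ip{u_k}{\nabla\varrho(x^{[k]})}+W(x).
\end{gather*}
This is a finite maximum of smooth functions, so its subgradients are the convex combinations of the active gradients. The nonlinear part of each $\phi_{k,i}$, and the sum over even $k$, have gradient and Hessian bounded by $C$. After enlarging $C_0$, Lemma~\ref{lem:reg} shows that $\widetilde\Phi$ satisfies \eqref{eq:para} with $\tau=C_0$ and $\eta=0$, that it is $C_0(\sqrt m+K^{1-H})$-Lipschitz, and that $\widetilde\Phi(0)-\inf\widetilde\Phi\le C_0K$.

\begin{lemma}\label{lem:grad2}
If $a_K(x)<1$, then $d(0,\partial\widetilde\Phi(x))\ge\mu/40$.
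\end{lemma}

\begin{proof}
Let $g\in\partial\widetilde\Phi(x)$, and let $\lambda_{j,i}\ge0$ be its weights on the pieces $\phi_{j,i}$. Then $\sum\lambda_{j,i}\le1$ and $\sum\lambda_{j,i}\phi_{j,i}(x)=W(x)$. Apply Lemma~\ref{lem:block} with $z_j=-4\sum_i\lambda_{j,i}$ for odd $j$ and $z_j=\ip{u_j}{\nabla\varrho(x^{[j]})}$ for even $j$. If the resulting node $k$ is even, the proof of Lemma~\ref{lem:grad} applies unchanged.

If $k$ is odd, block $0$ of $g$ is within distance $\varsigma$ of $\bar g=v-\sum\lambda_{j,i}v_{j,i}$. In case (A), $\ip{\bar g}{u_k}\le-\frac13$. In case (B), $w_j(x)=\mathbf 1_{\{j=k\}}$, so
\[
 J:=\sum\lambda_{j,i}\ip{v_{j,i}}{4u_k-y}=\sum\lambda_{j,i}\bigl(4w_j(x)-\ip{v_{j,i}}y\bigr)\ge W(x)\ge0.
\]
Averaging the pieces of node $k$ and using $a_k(x)<1$ gives
\[
 W(x)\ge4-\ip{u_k}y-\varsigma\varrho(y)\ge3-(\tfrac12+\varsigma)\varrho(y).
\]
Thus $J\ge16\mu$ if $\varrho(y)\le5$, and \eqref{eq:J} holds again. It follows that $\|\bar g\|\ge\mu/30$, and $\|g\|\ge\mu/30-\varsigma\ge\mu/40$.
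\end{proof}

\begin{theorem}\label{thm:exact}
For each $p\in(1,2]$ there is $c>0$ with the following property. Fix $\tau,L,\Delta>0$. For every sufficiently small $\epsilon$ there is a dimension in which each randomized algorithm with at most
\[
 c\,\Delta L^2\tau^{\frac1{p-1}}\epsilon^{-\frac{3p-2}{p-1}}
\]
exact queries fails, with probability at least $\frac12$, to output an $\epsilon$-near-stationary point of some $f$. This function is $L$-Lipschitz, satisfies \eqref{eq:para} with $\eta=0$, and has $f(0)-\inf f\le\Delta$.
\end{theorem}

\begin{proof}
Draw all signs independently and uniformly. List the pairs $(k,i)$ with $k$ odd and $i\le m/16$ in lexicographic order as $(k_0,i_0),\dots,(k_T,i_T)$. Then $T+1=(K+1)m/32$ and $k_T=K$.

In an auxiliary run, answer query $t$ after cutting at $k_t$ and deleting from $W$ all pieces with $(j,i)>(k_t,i_t)$. By (Z), the point $\tilde x_t$ depends only on the vectors $v_{j,i}$ with $(j,i)<(k_t,i_t)$. For each remaining pair, Hoeffding's inequality shows that
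\begin{equation}\label{eq:small}
 |\ip{v_{j,i}}{\tilde x_t^{[j]}}|\le\frac{\varsigma}{4m}\varrho(\tilde x_t^{[j]})
\end{equation}
fails with probability at most $2\exp(-n_0\varsigma^2/(32m^3))$. For large $n_0$, all these inequalities hold for all $t\le T$ with probability at least $\frac12$.

Suppose that they do. The part $\frac1m\sum_{i<i_t}v_{k_t,i}$ of $u_{k_t}$ has norm at most $\frac14$, so \eqref{eq:small} gives $a_j(\tilde x_t)<0$ for $k_t\le j\le K$. By (Z), the cut has no effect near $\tilde x_t$, and $w_j(\tilde x_t)=0$ for $j>k_t$. Using \eqref{eq:small} again, at $\tilde x_t$ we have $\phi_{j,i}<0$ for odd $j>k_t$, and $\phi_{k_t,i}<\phi_{k_t,i_t}$ for $i>i_t$. The deleted pieces are thus inactive near $\tilde x_t$. By induction the auxiliary run is the true run, and $a_K(x_T)<0$.

Choose $\bar\epsilon$, $\bar\delta$ and $K$ as in the proof of Theorem~\ref{thm:lower}, and set $f(x)=\bar\epsilon\bar\delta\,\widetilde\Phi(x/\bar\delta)$. Let $m$ be the largest multiple of $16$ with $C_0\bar\epsilon\sqrt m\le L/2$. Since $\bar\epsilon K^{1-H}=\mathcal O(\sqrt\epsilon)$, the function $f$ is $L$-Lipschitz for small $\epsilon$. Moreover, $T\ge c\Delta L^2/(\epsilon^3\delta_\epsilon)$. We conclude as in Theorem~\ref{thm:lower}, by fixing the signs and applying Lemma~\ref{lem:grad2}.
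\end{proof}

For $p=2$ this is the order obtained by Li and Pan \cite{LP}. For every $p\in(1,2]$, Corollary~\ref{cor:complexity} shows that the plain subgradient method attains it.

\section{Conclusion}

The dimension-free complexity of stochastic model-based paraconvex minimization is given by \eqref{eq:T}, for every paraconvexity exponent, H\"older exponent and moment order. Under the assumptions of \cite{S}, the standard iteration is already optimal once its step sizes are retuned, and the condition $p+\nu>2$ is unnecessary. The lower bounds concern small $\epsilon$ and dimensions that grow with $1/\epsilon$. We have not addressed fixed dimension, or step sizes that adapt to unknown $p$, $\nu$ and $q$.

\end{document}
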